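# Dynamic Gene Coexpression with an Unobserved Covariate: A Sharp Threshold for Identifiability among All Centered Normal Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations between genes can change with cellular states that are never measured. We study the model of Kim and Nicolae, in which $K$ expression levels are normal with constant variances given a $P$-dimensional covariate, when the covariate is unobserved and does not affect the means. We ask whether cross-sectional data determine the distribution of the correlation matrix, allowing every mixture of centered normals as a rival explanation. For $K\ge4$, smooth link functions and a covariate with a density on a cube, there is a sharp threshold. If $P\le K-2$, a generic network is identifiable. If $P\ge K-1$, identifiability fails on a nonempty open set of networks, for every positive continuous covariate density. One gene of constant variance suffices for the positive result; without one, it fails on an open set already at $P=1$. For unstructured correlation matrices, the joint distribution of a set of correlations is always identifiable exactly when the gene pairs form a star or a triangle. Finally, for links with slopes bounded away from zero and infinity and index vectors satisfying a rigidity condition, the minimax estimation rate from $N$ subjects is $1/\log N$, uniformly over $K\le e^{\sqrt N}$.

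## 1. Introduction

The correlation between two genes is a summary of how they are regulated, and it need not be the same in every subject. When it depends on the state of the cell, a cross-sectional study contains as many coexpression networks as subjects, and each network is seen through one expression profile. If the state is recorded, the profiles can be arranged along it. Often it is not recorded, and the investigator does not know its dimension.

This raises a basic question: how much of the dynamics of a coexpression network can be learned from expression data alone? Hidden variation in correlations leaves a trace, because it makes the joint distribution non-normal even when each gene is exactly normal. It is less clear whether the trace has only one explanation. For example, one would like to know whether two correlations rise together or one rises as the other falls.

Kim and Nicolae (2021) provide a model in which the question can be made precise. Each covariance is an unspecified function of a linear index of the covariate, and the variances are constant. They give a score test for a pair of genes and combine these tests over the targets of a transcription factor, whose covariances with its targets make up its "local connectivity". Their covariate is observed, as in other work on covariance regression (Hoff and Niu, 2012; Kim and Zhang, 2024). The unobserved case motivated liquid association, which uses a third gene as a proxy for the state (Li, 2002), and the algorithm of Yu (2018), which searches for latent signals. These methods do not establish that the hidden variation is determined by the data.

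With the covariate removed, the model is a continuous mixture of centered normals. Finite normal mixtures are identifiable (Yakowitz and Spragins, 1968), and generic finite centered mixtures with suitably few components are determined by low moments (Taveira Blomenhofer et al., 2022). For continuous mixtures, Bruni and Koch (1985) prove uniqueness within a prescribed class of mean and variance functions, and Nguyen and Nguyen (2026) study cancellation in infinite location-scale mixtures. Our problem differs in three ways. First, there is a continuum of components. Second, they share their means and variances. Third, because the state is hidden, we cannot assume that a rival explanation has the same dimension or smoothness as the truth.

We show that, for $K\ge4$ genes and a hidden state with a density, generic smooth networks are identifiable against all rivals exactly when the state has dimension at most $K-2$. Constant variance is what makes this possible. We also show that, apart from triangles, local connectivity is the only set of correlations whose joint distribution is identifiable with no structural assumption. Under slope and rigidity conditions, we obtain the optimal estimation rate with far more genes than subjects.

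Section 2 gives the model and the identifiability results, first for local connectivity and then for the whole network. Section 3 treats estimation, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. Methods

### 2.1. Model with an unobserved covariate

A *network* is a $C^\infty$ map $x\mapsto\Sigma(x)$ from a neighborhood of $[0,1]^P$ to the positive definite $K\times K$ matrices. We observe independent copies of $y$, where
$$y\mid X\sim\mathcal N_K(0,\Sigma(X)) \tag{2.1}$$
and $X\in[0,1]^P$ is unobserved. After centering and scaling, the model of Kim and Nicolae is
$$\Sigma_{kk}(x)=1,\qquad \Sigma_{k\ell}(x)=g_{k\ell}(\alpha_{k\ell}^Tx)\quad(k\ne\ell), \tag{2.2}$$
with links $g_{k\ell}=g_{\ell k}$ and index vectors $\alpha_{k\ell}=\alpha_{\ell k}\in\mathbb R^P$.

A hidden state can be relabeled, so the parameter of interest is the law $\mu$ of $\Sigma(X)$. The characteristic function of $y$ is
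$$\varphi_\mu(t)=\int e^{-t^T\Sigma t/2}\,d\mu(\Sigma). \tag{2.3}$$
A *rival* of $\mu$ is any probability law $\mu'$ on positive semidefinite matrices with $\varphi_{\mu'}=\varphi_\mu$. We call $\mu$ *identifiable* if it is its own only rival.

Taking $t$ along a coordinate axis shows that each $\Sigma_{kk}$ has the same Laplace transform under $\mu$ and $\mu'$. A variance that is constant, or bounded, under $\mu$ is therefore so under every rival.

### 2.2. Identifiability of local connectivity

A set of gene pairs is a *star* if one gene belongs to all of them. Let $\mathrm{He}_j$ be the monic Hermite polynomial of degree $j$ for the standard normal law.

**Proposition 1.** *Let $F$ be a set of gene pairs. The joint law of $(\Sigma_e)_{e\in F}$ is determined by $\varphi_\mu$ for every law $\mu$ on correlation matrices if and only if $F$ is a star or a triangle. Moreover, if $\mu$ has compact support and $\Sigma_{kk}=1$ almost surely, then for every multi-index $a=(a_\ell)_{\ell\ne k}$,*
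$$E\prod_{\ell\ne k}\Sigma_{k\ell}^{a_\ell}=\frac1{|a|!}\,E\Big[\mathrm{He}_{|a|}(y_k)\prod_{\ell\ne k}y_\ell^{a_\ell}\Big]. \tag{2.4}$$

The proof is in Appendix A. The star case is a random coefficient regression of the targets on the hub, and the moment argument follows Beran and Hall (1992). The converse gives two laws with the same data distribution, one with $\Sigma_{13}=\Sigma_{24}$ and one with $\Sigma_{13}=-\Sigma_{24}$. Both come from a one-dimensional state. Low dimension alone is thus insufficient, and a theorem about the whole network must exclude some exceptional cases.

### 2.3. Identifiability of the whole network

We use polynomial perturbations to define "generic", as Sauer, Yorke and Casdagli (1991) do for embeddings. Fix vectors $\alpha_{k\ell}\in\mathbb R^P$. Let $h=(h_{k\ell})_{k<\ell}$ be a family of univariate polynomials of degree at most $K(K+1)+1$, and define the symmetric matrix $\Sigma^h$ by
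$$\Sigma^h_{kk}(x)=\Sigma_{kk}(x),\qquad \Sigma^h_{k\ell}(x)=\Sigma_{k\ell}(x)+h_{k\ell}(\alpha_{k\ell}^Tx).$$
In model (2.2), this perturbs only the links. "Almost every" refers to Lebesgue measure on the index vectors or on the coefficients of $h$.

**Theorem 1.** *Let $K\ge4$.*

*(a) Let $1\le P\le K-2$. For almost every $(\alpha_{k\ell})$, the following holds for every network with $\Sigma_{11}\equiv1$. For almost every $h$ such that $\Sigma^h$ is positive definite on $[0,1]^P$, the law of $\Sigma^h(X)$ is identifiable for every $X$ that has a density.*

*(b) Let $P\ge K-1$. There are symmetric matrices $A_1,\dots,A_{K-1}$ with zero diagonal, and $\epsilon>0$, with the following property. Suppose that a network satisfies*
$$\|c\,\partial_p\Sigma(x_0)-A_p\|<\epsilon,\qquad p=1,\dots,K-1,$$
*for some interior point $x_0$ and some $c>0$. If $X$ has a continuous density that is positive at $x_0$, then the law of $\Sigma(X)$ is not identifiable.*

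Part (b) covers the network $I+\eta\sum_px_pA_p$ for small $\eta>0$, which has the form (2.2), and every network close to it in $C^1$. The threshold is therefore sharp within the model of Kim and Nicolae as well as among general smooth networks.

The threshold comes from the $P$ equations $t^T\partial_p\Sigma(x)t=0$. They describe the combinations of genes whose variance is stationary at the state $x$. A gene of constant variance supplies a real solution. When $P\le K-2$, this solution generically lies on a continuum of directions, and the tails of $y$ in these directions force every rival onto the true network (Appendix B). When $P=K-1$, the directions are isolated, and mass can be moved off the network without changing (2.3) (Appendix C).

The closest earlier use of this geometry is by Taveira Blomenhofer (2023). He uses real zeros of quadratic forms to prove uniqueness of sum-of-squares representations, with applications to finite mixtures, and notes that a definite form destroys that uniqueness. The next result is the nonlinear counterpart of this observation. It shows that $\Sigma_{11}\equiv1$ cannot be dropped from part (a).

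**Proposition 2.** *Let $K\ge3$ and $P\ge1$. If $\partial_1\Sigma(x_0)$ is positive definite at an interior point, and $X$ has a continuous density that is positive there, then the law of $\Sigma(X)$ is not identifiable.*

Identifiability against all rivals permits estimation without a model for the state. Suppose that $\mu$ is an identifiable law on correlation matrices, and let $\hat\varphi_N$ be the empirical characteristic function. Let $\hat\mu_N$ minimize $\int|\hat\varphi_N-\varphi_{\mu'}|^2e^{-|t|^2}dt$ over all laws $\mu'$ on correlation matrices. These laws form a weakly compact set, and almost surely every limit point of $\hat\mu_N$ is a rival of $\mu$. Hence $\hat\mu_N\to\mu$ weakly, almost surely.

## 3. Application to Networks with More Genes than Subjects

Under an explicit condition on the index vectors, the links need not be generic and $X$ need not have a density. Fix $P$, $m\ge2P$ and $\kappa\ge1$. For $K\ge m$, let $\mathcal C_K$ be the set of laws of $\Sigma(X)$ in model (2.2) such that:

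- $X$ has any distribution on $[0,1]^P$;
- $|\alpha_{k\ell}|\le1$, and $1/\kappa\le|g_{k\ell}'|\le\kappa$ on the range of $\alpha_{k\ell}^Tx$;
- for all $v,v_1,\dots,v_m\in\mathbb R^P$ and every gene $k$,

$$\sum_{j\le m}|v_j-v_1|\le\kappa\sum_{i<j\le m}|\alpha_{ij}^T(v_i-v_j)|,\qquad |v|\le\kappa\sum_{j\le m,\ j\ne k}|\alpha_{jk}^Tv|. \tag{3.1}$$

The first inequality is a rigidity condition on a core of $m$ genes, of the kind studied by Whiteley (1988). For fixed $K$, (3.1) holds with some $\kappa$ for almost every $(\alpha_{k\ell})$. Indeed, the complete graph on $m\ge2P$ vertices has $P$ edge-disjoint spanning trees. Putting the $p$th coordinate vector on the $p$th tree gives the first inequality, and maximal rank is a generic property. The second only requires $m-1$ vectors to span $\mathbb R^P$.

We measure error by
$$W(\mu,\mu')=\inf\ \max_{k<\ell}E|\Sigma_{k\ell}-\Sigma'_{k\ell}|,$$
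where the infimum is over couplings of $\Sigma\sim\mu$ and $\Sigma'\sim\mu'$. One coupling must serve all gene pairs.

**Proposition 3.** *Every law in $\mathcal C_K$ is identifiable. There is an estimator $\hat\mu$, which does not use $P$, $m$, $\kappa$ or the identity of the core, such that for $N\ge2$ and $m\le K\le e^{\sqrt N}$,*
$$\sup_{\mu\in\mathcal C_K}E\,W(\hat\mu,\mu)\le C/\log N.$$
*If $\kappa\ge\kappa_0(P,m)$ and $N\ge N_0(P,m)$, every estimator has maximal risk at least $c/\log N$. The positive constants $c$ and $C$ depend only on $P$, $m$ and $\kappa$.*

The estimator matches the moments (2.4). Details are in Appendix D.

## 4. Discussion

For centered normal expression with constant variances, we have found the largest dimension of a hidden state for which the whole dynamic network is generically identifiable. We have also found the sets of correlations that are identifiable in every case.

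The results have several limitations. First, they rely on conditional normality and on the hidden state leaving the means unchanged, since the information lies in departures from joint normality. Second, recovery of the entire law is slow, although each moment in (2.4) is estimable at rate $N^{-1/2}$. Third, the rate is proved only on $\mathcal C_K$, which requires $K\ge2P$. For correlation networks in the rest of the range of Theorem 1(a), we prove consistency alone. We make no claim of computational efficiency for either estimator.

Theorem 1(b) does not say that every network above the threshold is unidentifiable, and its rival need not be a $P$-dimensional network. Restricting the rivals might restore uniqueness there, but the restriction would have to come from outside the expression data.

## Appendix A. Proof of Proposition 1

Given $\Sigma$ with $\Sigma_{kk}=1$, write $y_\ell=\Sigma_{k\ell}y_k+\xi_\ell$ with $\xi$ independent of $y_k$. Then $\prod y_\ell^{a_\ell}$ is a polynomial in $y_k$ of degree at most $|a|$, in which $y_k^{|a|}$ has coefficient $\prod\Sigma_{k\ell}^{a_\ell}$. Hermite orthogonality gives (2.4). Moments determine a compactly supported law, so stars are identifiable.

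For the triangle on genes $1,2,3$, (2.3) gives the Laplace transform of $(\Sigma_{12},\Sigma_{13},\Sigma_{23})$ at $(t_1t_2,t_1t_3,t_2t_3)$. These points fill the positive octant, so the law is determined.

Any other $F$ contains two disjoint pairs, say $\{1,3\}$ and $\{2,4\}$. Let $\theta$ be uniform on $[0,2\pi]$, and define correlation matrices by
$$t^T\Sigma^\pm t=|t|^2+\mathrm{Re}\{e^{i\theta}(t_1+it_2)(t_3\pm it_4)\}.$$
For each $t$, the law of the right side does not depend on the sign, so (2.3) is the same for both. However, $\Sigma^\pm_{13}=\frac12\cos\theta$ and $\Sigma^\pm_{24}=\mp\frac12\cos\theta$. ∎

## Appendix B. Identifiability below the threshold

From now on we identify a symmetric matrix $A$ with the form $A(t)=t^TAt$, and write $e_k$ for the coordinate vectors. In this appendix $P\le K-2$, $\Sigma_{11}\equiv1$, and $\rho(x)=(\Sigma_{12}(x),\dots,\Sigma_{1K}(x))$.

### Generic networks

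Consider a tuple of forms $(A_1,\dots,A_P)$ with $A_p(e_1)=0$. Suppose that the $P\times P$ matrix $((A_p)_{1k})_{3\le k\le P+2}$ is invertible. By the implicit function theorem, there is a unique analytic curve $t(\tau)$ near $\tau=0$ with $t(0)=e_1$ and
$$A_p(t)=0\ \ (p\le P),\qquad t_1=1,\qquad t_k=\frac{\tau}{1+k\tau}\ \ (k=2\text{ or }k>P+2).$$
Call the tuple *regular* if, in addition, $t_k'(0)\ne0$ for all $k\ge2$, and $t(0),t'(0),\dots,t^{(K-1)}(0)$ are linearly independent.

These derivatives are rational functions of the tuple. Regularity is therefore the nonvanishing of a polynomial, and it is unchanged by rescaling. A regular tuple with zero diagonals is
$$A_{k-2}(t)=t_1t_2-t_1t_k-(k-2)t_2t_k,\qquad k=3,\dots,P+2.$$
Its curve has $t_k=\tau/(1+k\tau)$ for every $k\ge2$, and independence follows from a Vandermonde determinant.

Call an interior state $x$ *good* if $(\partial_p\Sigma(x))_p$ is regular and no other point of the cube has the same value of $\rho$. At a good state $\rho$ is an immersion, so by compactness the good states form an open set.

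Call an interior state $x$ a *contact state* of a symmetric matrix $\Gamma$ if some $t$ with no zero coordinate satisfies
$$(\Gamma-\Sigma(x))t=0,\qquad t^T\partial_p\Sigma(x)t=0\quad(p\le P). \tag{B.1}$$

**Lemma 1.** *For almost every $(\alpha_{k\ell})$, every network $\Sigma$ with $\Sigma_{11}\equiv1$, and almost every $h$, the map $\Sigma^h$ has two properties:*

*(i) almost every state is good;*

*(ii) every symmetric matrix has finitely many contact states.*

*Proof.* For almost every $(\alpha_{k\ell})$, any $P$ of these vectors are independent, and the zero-diagonal tuple $\mathbf A$ with $(A_p)_{k\ell}=(\alpha_{k\ell})_p$ is regular. Fix such vectors.

We use the following dimension count. Suppose a smooth system of $n$ equations in $(\theta,h)$ has derivative of rank $n$ in $h$, and $\theta$ ranges over a manifold of dimension less than $n$. Its solution set is then a manifold of dimension less than that of the space of $h$. Hence almost every $h$ admits no solution.

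(i) Fix an interior $x$. If every $h_{k\ell}(v)=cv$, the derivative tuple is $\partial\Sigma(x)+c\mathbf A$, which is regular for large $c$. It is therefore regular for almost every $h$.

Next, classify the points $x'\ne x$ by the set of $k\ge2$ with $\alpha_{1k}^T(x'-x)=0$. This set has size $r\le P-1$, and the class has dimension $P-r$. The other $K-1-r$ equations $\Sigma^h_{1k}(x')=\Sigma^h_{1k}(x)$ have full rank in $h$. Since $K-1-r>P-r$, almost every $h$ admits no solution. Fubini's theorem gives (i).

(ii) Suppose that $\Gamma$ has infinitely many distinct contact states $x_i$, with vectors $t^{(i)}$ normalized by $t^{(i)}_1=1$. Pass to a subsequence on which, for every gene pair $e$, the numbers $\alpha_e^Tx_i$ are all equal or all distinct. Call $e$ *free* in the second case. Since the $x_i$ are distinct, at most $P-1\le K-3$ pairs are not free. The graph of free pairs is thus connected. It has more than $K^2/4$ edges, so it contains a triangle by Mantel's theorem.

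Keep $M=K(K+1)/2+1$ of the states and fix the set of free pairs. The parameter $\theta=(\Gamma,(x_i,t^{(i)})_{i\le M})$ ranges over a manifold of dimension at most
$$M-1+M(P+K-1)<M(P+K).$$
It remains to show that the $M(P+K)$ equations (B.1) have full rank in $h$.

For each free $e$, Hermite interpolation in degree $2M-1=K(K+1)+1$ lets us prescribe $h_e$ and $h_e'$ at all the points $\alpha_e^Tx_i$. We can therefore treat each $i$, and each half of (B.1), separately.

For the first half, consider the map $A\mapsto At$ on symmetric matrices supported on free pairs. A vector $v$ orthogonal to its range satisfies $v_k/t_k=-v_\ell/t_\ell$ on every free pair. The triangle and connectedness force $v=0$, so the map is onto.

For the second half, the vectors $t_kt_\ell\alpha_{k\ell}$ over free pairs span $\mathbb R^P$, because there are at least $P$ such pairs. There are finitely many possible sets of free pairs, so (ii) follows. ∎

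### Proof of Theorem 1(a)

Let $\Sigma$ be a network with properties (i) and (ii), let $X$ have a density, and let $\mu'$ be a rival of the law $\mu$ of $\Sigma(X)$.

Add independent standard normal noise to genes $2,\dots,K$. This translates both laws by a fixed matrix and preserves (i) and (ii). Every $\Gamma$ in either support now has $\Gamma_{11}=1$. Write $\rho_\Gamma$ for the rest of its first column and $S_\Gamma$ for the Schur complement of $\Gamma_{11}$. Then $I\preceq S_\Gamma\preceq C_0I$ for a constant $C_0$. By (2.4), $\rho_\Gamma$ has the same law under $\mu$ and $\mu'$.

**Step 1: an inequality from the tails.** For $w\in\mathbb R^{K-1}$, put
$$q_\Gamma(w)=\tfrac12(w-\rho_\Gamma)^TS_\Gamma^{-1}(w-\rho_\Gamma),\qquad q_x=q_{\Sigma(x)},\qquad Q(w)=\min_{x\in[0,1]^P}q_x(w).$$
The two mixtures have the same continuous density. Evaluating it at $\sqrt\lambda\,(1,w)$ gives
$$\int(\det S_\Gamma)^{-1/2}e^{-\lambda q_\Gamma(w)}\,d\mu'(\Gamma)=\int(\det S_\Gamma)^{-1/2}e^{-\lambda q_\Gamma(w)}\,d\mu(\Gamma). \tag{B.2}$$
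The right side is at most $e^{-\lambda Q(w)}$. Letting $\lambda\to\infty$ shows that, for every $\Gamma$ in the support of $\mu'$,
$$D_\Gamma:=q_\Gamma-Q\ge0\quad\text{everywhere}. \tag{B.3}$$
The same holds for $\Gamma=\Sigma(x)$ by definition. Below, $\Gamma$ is always a matrix of one of these two kinds.

**Step 2: geometry near a good state.** Fix a good $x_0$. Let $w_0=\rho(x_0)$ and $S=S_{\Sigma(x_0)}$, and let $J$ be the Jacobian of $\rho$ at $x_0$. Write $w-w_0=(a,b)$, with $a$ in the range of $J$ and $b$ in its orthogonal complement.

The function $x\mapsto q_x(w_0)$ has the unique minimizer $x_0$, with Hessian $J^TS^{-1}J\succ0$. For $w$ near $w_0$, the minimizer $x(w)$ is therefore unique and smooth, and it is the only stationary point near $x_0$. Thus $Q$ is smooth near $w_0$, and
$$\nabla^2Q(w_0)=S^{-1}-S^{-1}J(J^TS^{-1}J)^{-1}J^TS^{-1}. \tag{B.4}$$
The kernel of this matrix is the range of $J$. No row of it vanishes: the vector $(t_k'(0))_{k\ge2}$ from the definition of regularity lies in $\ker J^T$, which is its range, and has no zero coordinate.

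The equations $\partial_xq_x(w)=0$ are polynomial in $w$, and their derivative in $a$ is invertible at $(x_0,w_0)$. Hence there are a neighborhood $U$ of $x_0$, consisting of good states, and a product of balls $B_0$ around $w_0$ with the following property. For $x\in U$, the set
$$\mathcal G_x=\{w\in B_0:x(w)=x\}=\{w\in B_0:\partial_xq_x(w)=0\}$$
contains $\rho(x)$ and is the graph of a real-analytic function $a=a_x(b)$ over the whole $b$-ball.

Since $1+2q_\Gamma(w)=(1,w)^T\Gamma^{-1}(1,w)$, we have
$$\Gamma^{-1}(1,w)=\big(1+2q_\Gamma-w^T\nabla q_\Gamma,\ \nabla q_\Gamma\big). \tag{B.5}$$
Also, $\partial_xq_x(w)=0$ says that $t=\Sigma(x)^{-1}(1,w)$ satisfies $t^T\partial_p\Sigma(x)t=0$ for all $p$. The point $w=\rho(x)$ corresponds to $t=e_1$. After rescaling, the curve in the definition of regularity therefore corresponds to a curve in $\mathcal G_x$. Consequently,
$$\{\Sigma(x)^{-1}(1,w):w\in\mathcal G_x\}\ \text{ spans }\mathbb R^K\qquad(x\in U). \tag{B.6}$$

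Choose a smaller product of balls $B$ around $w_0$ with $x(B)\subset U$. Since $\partial_a^2Q(w_0)=0$, we may require $\partial_a^2D_\Gamma\succeq I/(2C_0)$ on the closure of $B$, for all $\Gamma$. The set $\{w\in B:\partial_aD_\Gamma=0\}$ is then a smooth graph over an open set of $b$. Its slope is bounded independently of $\Gamma$ and of further shrinking of $B$.

Define
$$t(w)=(1+2Q-w^T\nabla Q,\ \nabla Q).$$
For small $B$, its first coordinate is close to $1$. Along any of the graphs just described, the $b$-derivative of $\nabla Q$ is uniformly close to the restriction of (B.4) to the $b$-directions. That restriction has no zero row. We may thus also require that, on each such graph, $t(w)$ has no zero coordinate for almost every $b$.

**Step 3: a functional shared by all rivals.** Let $\chi\ge0$ be continuous, with compact support in $B$ and $\chi(w_0)>0$. Define
$$\Phi_\lambda(\Gamma)=(\det S_\Gamma)^{-1/2}\,\lambda^{P/2}\int\chi(w)e^{-\lambda D_\Gamma(w)}\,dw.$$
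By (B.2), $\Phi_\lambda$ has the same integral under $\mu$ and $\mu'$.

Fix $b$, and let $a^*$ minimize $D_\Gamma(\cdot,b)$ on the closed $a$-ball. By (B.3) and strong convexity,
$$D_\Gamma(a,b)\ge|a-a^*|^2/(4C_0).$$
So $\lambda^{P/2}\int\chi e^{-\lambda D_\Gamma}da$ is bounded uniformly in $b$, $\lambda$ and $\Gamma$. By Laplace's method, it tends to
$$(2\pi)^{P/2}\chi(a^*,b)\,\det\{\partial_a^2D_\Gamma(a^*,b)\}^{-1/2}$$
if $D_\Gamma(\cdot,b)$ has a zero in the open $a$-ball, and to $0$ otherwise. Thus $\Phi_\lambda$ converges boundedly to some $\Phi\ge0$, and
$$\int\Phi\,d\mu'=\int\Phi\,d\mu. \tag{B.7}$$
Since $D_{\Sigma(x)}$ vanishes on $\mathcal G_x$, we have $\Phi(\Sigma(x))>0$ for all $x$ near $x_0$.

**Step 4: $\Phi$ vanishes off the network.** Suppose that $\Phi(\Gamma)>0$. Then $D_\Gamma$ has a zero $w=(a,b)\in B$ for a set of $b$ of positive measure.

At such a zero, $q_\Gamma$ and $q_{x(w)}$ both touch $Q$ from above, so all three have the same value and gradient. By (B.5),
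$$\Gamma\,t(w)=(1,w)=\Sigma(x(w))\,t(w).$$
By Step 2, $x(w)$ is a contact state of $\Gamma$ for almost every one of these $b$. By (ii), a single state $x\in U$ occurs for a set of $b$ of positive measure.

The function $(\Gamma-\Sigma(x))\Sigma(x)^{-1}(1,w)$ is analytic in $b$ along $\mathcal G_x$ and vanishes on that set. It therefore vanishes on all of $\mathcal G_x$, and (B.6) gives $\Gamma=\Sigma(x)$.

**Step 5: conclusion.** For a Borel set $V\subset U$,
$$\mu'(\Sigma(V))\le\mu'\{\rho_\Gamma\in\rho(V)\}=\mu\{\rho_\Gamma\in\rho(V)\}=\mu(\Sigma(V)),$$
because the states in $U$ are good. So $\mu-\mu'$ is a nonnegative measure on $\Sigma(U)$. By Step 4 and (B.7), the integral of $\Phi$ against it is zero. Hence $\mu'$ and $\mu$ agree on the image of a neighborhood of $x_0$.

Countably many such neighborhoods cover the good states, which have probability one by (i). Both laws have total mass one, so $\mu'=\mu$. With Lemma 1, this proves part (a). ∎

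## Appendix C. Non-identifiability above the threshold

Let $\sigma=\sum_ic_iB_i\otimes B_i$ be a symmetric tensor of quadratic forms. Call it *null* if $\sum_ic_iB_i(t)^2\equiv0$. The operator $\sigma:\nabla^2=\sum_ic_i\partial_{B_i}^2$ then annihilates $\Gamma\mapsto e^{-t^T\Gamma t/2}$ for every $t$.

These are analogues of the ultrahyperbolic equations of John (1938). We obtain a rival by applying the adjoint of such an operator to a potential. Nguyen and Nguyen (2026) use adjoint heat potentials in a related way for location-scale mixtures.

### Construction of a null tensor

**Lemma 2.** *Let $K\ge4$, and let $n$ be the even number in $\{K,K+1\}$. There are $z_1,\dots,z_n\in\mathbb R^K$, any $K$ of them independent, and a $(K-1)$-dimensional subspace $T$ of $L=\{A:A(z_j)=0\text{ for all }j\}$ such that:*

*(i) $A\mapsto Az_j$ is injective on $T$ for each $j$;*

*(ii) some null tensor in $\mathrm{Sym}^2L$ has positive definite image in $\mathrm{Sym}^2(L/T)$.*

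*Proof.* Number the coordinates $t_0,\dots,t_{K-1}$, and let $\gamma(\tau)=(1,\tau,\dots,\tau^{K-1})$. Let $f$ be monic of degree $n$ with distinct real roots $\tau_j$, and put $z_j=\gamma(\tau_j)$. The quadratic forms vanishing on $\gamma$ are spanned by
$$M_{ij}=t_it_{j+1}-t_{i+1}t_j,\qquad0\le i<j\le K-2.$$
Put $2r=2K-4-n\ge0$. Restriction to $\gamma$ identifies $L/\mathrm{span}(M_{ij})$ with the span of $f\tau^i$, $0\le i\le2r+2$.

Let $\psi=f\cdot(1+\tau^2)^r$, which has degree $2K-4$. There is a symmetric matrix $G=(G_{ij})_{0\le i,j\le K-2}$ with $\sum G_{ij}\tau^{i+j}=\psi$ whose block $i,j\ge1$ is positive definite. To see this, write $\psi=\psi_0+\psi_1\tau+\tau^2\tilde\psi$. For large $c$, the polynomial $\tilde\psi+c-\frac12\sum_{i=0}^{K-3}\tau^{2i}$ is nonnegative, hence a sum of squares. So $\tau^2(\tilde\psi+c)$ is represented by a positive definite block. The remainder $\psi_0+\psi_1\tau-c\tau^2$ goes in row and column $0$.

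With $u=(t_0,\dots,t_{K-2})$ and $v=(t_1,\dots,t_{K-1})$, define
$$E_0=u^TGu,\qquad E_1=u^TGv,\qquad E_2=v^TGv.$$
These restrict to $\psi$, $\tau\psi$ and $\tau^2\psi$, so they lie in $L$. Let
$$T=\mathrm{span}(M_{01},\dots,M_{0,K-2},\,E_0+E_2).$$
At $z_j$, the gradients of the $M_{0i}$ are triangular in $t_2,\dots,t_{K-1}$, hence independent, and they are orthogonal to $\gamma'(\tau_j)$. The gradient of $E_0+E_2$ is not orthogonal to $\gamma'(\tau_j)$, because $\tau_j$ is a simple root of $(1+\tau^2)\psi$. This proves (i).

Suppose that (ii) fails. Separate the image of the null tensors from the open cone of positive definite tensors. This gives a nonzero positive semidefinite form $\langle\cdot,\cdot\rangle$ on $L$ that has $T$ in its kernel and vanishes on null tensors. The form thus respects every linear identity among products of two elements of $L$.

The Cauchy–Binet formula gives the identity
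$$E_0E_2-E_1^2=\sum_{i<j}\sum_{k<l}(G_{ik}G_{jl}-G_{il}G_{jk})M_{ij}M_{kl}. \tag{C.1}$$
Apply the form to it. Since $E_0+E_2\in T$, the left side gives $-\|E_0\|^2-\|E_1\|^2\le0$. On the right, terms with $i=0$ or $k=0$ vanish. The remaining coefficients form the second compound of a positive definite matrix, which is positive definite. Hence $\|M_{ij}\|=0$ for all $i<j$.

The form therefore descends to the span of the $f\tau^i$. Put $H_{ij}=\langle f\tau^i,f\tau^j\rangle$. Identity (C.1) holds for every symmetric $G$. Polarizing it at matrices representing $f\tau^i$ and $f\tau^j$ gives
$$H_{i,j+2}+H_{i+2,j}=2H_{i+1,j+1},\qquad0\le i,j\le2r.$$
So $H$ is affine along each antidiagonal. Being symmetric, it is constant along each. Now $E_0+E_2\in T$ restricts to $f\cdot(1+\tau^2)^{r+1}$, whence
$$0=\|f\cdot(1+\tau^2)^{r+1}\|^2=\sum_{i=0}^{2r+2}\binom{2r+2}{i}H_{ii}.$$
All $H_{ii}$ vanish, so the form is zero. This is a contradiction. ∎

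### Construction of a potential

**Lemma 3.** *Let $\mathcal L$ be a second-order operator with smooth coefficients near the origin of $\mathbb R^P\times\mathbb R^d$, with coordinates $(x,z)$ and $d\ge3$. Suppose that its matrix of coefficients of second derivatives in $z$ is positive definite at the origin. Then there are an integrable $\Psi$ and finite nonnegative measures $\nu_0,\nu_1$, compactly supported in any prescribed neighborhood of the origin, such that for every smooth $F$,*
$$\int F\,d\nu_1-\int F\,d\nu_0=\int\Psi\,\mathcal LF\,dx\,dz. \tag{C.2}$$
*The measure $\nu_0$ is nonzero, lives on $\{z=0\}$ and has a bounded density in $x$, while $\nu_1\{z=0\}=0$.*

*Proof.* After a linear change of $z$ depending smoothly on $x$, the coefficient matrix is the identity on $\{z=0\}$. The formal adjoint is then
$$\mathcal L^*=\Delta_z+O(|z|)\,\partial_z^2+O(1)(\partial_x\partial_z+\partial_x^2+\partial_z+\partial_x+1).$$
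For small $\delta>0$, put $\omega(x)=\delta^2-|x|^2$ and $s=|z|/\omega(x)$. On $0<|z|<\omega(x)$, define
$$\Psi=\omega^2G(s),\qquad G(s)=\int_s^1v^{1-d}(1-\sqrt v)^3\,dv,$$
and put $\Psi=0$ elsewhere. Then $\Psi$ is $C^2$ off $\{z=0\}$. Where it is positive,
$$\Delta_z\Psi=\beta(s):=\tfrac32s^{1/2-d}(1-\sqrt s)^2,\qquad G+|G'|+s|G''|\le C\beta.$$
Since $\omega\le\delta^2$, $|\nabla\omega|\le2\delta$ and $\nabla^2\omega$ is bounded, differentiation gives
$$|z||\partial_z^2\Psi|+|\partial_x\partial_z\Psi|+|\partial_x^2\Psi|+|\partial_z\Psi|+|\partial_x\Psi|+|\Psi|\le C\delta\,\beta(s).$$
Thus $\mathcal L^*\Psi=(1+O(\delta))\beta(s)$ there, which is nonnegative for small $\delta$ and integrable. Let $\nu_1$ have density $\mathcal L^*\Psi$ on $\{z\ne0\}$.

Apply Green's formula on $\{|z|>\eta\}$ and let $\eta\to0$. On $|z|=\eta$, we have $|\Psi|+|\partial_x\Psi|+|z||\partial_z\Psi|=O(\eta^{2-d})$, while the surface area is $O(\eta^{d-1})$. The only boundary term that survives comes from the radial derivative
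$$\partial_{|z|}\Psi=-\omega^d\eta^{1-d}(1-\sqrt s)^3.$$
This gives (C.2) with $d\nu_0=|\mathbb S^{d-1}|\,\omega_+^d\,dx$. ∎

### Proof of Theorem 1(b)

Change coordinates in Lemma 2 so that $z_j=e_j$ for $j\le K$. A basis $A_1,\dots,A_{K-1}$ of $T$ then has zero diagonals. Let $\sigma$ be the null tensor in Lemma 2(ii). First take $P=K-1$.

**Step 1: a manifold containing the network.** Restrict $t$ to the affine hyperplane through $z_j$ orthogonal to $z_j$. By Lemma 2(i), the vectors $A_pz_j$ span $z_j^\perp$, so $z_j$ is a nondegenerate solution of the equations $A_p(t)=0$. For small $\epsilon$ and $x$ near $x_0$, the equations $t^T\partial_p\Sigma(x)t=0$ therefore have a nondegenerate solution $z_j(x)$ near $z_j$.

For a symmetric matrix $\Gamma$, consider the function
$$(x,t)\longmapsto t^T(\Gamma-\Sigma(x))t.$$
When $\Gamma=\Sigma(x_0)$, it has the critical point $(x_0,z_j(x_0))$. The Hessian there has zero $tt$-block and invertible $xt$-block, so it is invertible. For nearby $\Gamma$, there is thus a smooth critical point $(x_j(\Gamma),t_j(\Gamma))$. Its critical value $\phi_j(\Gamma)$ satisfies
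$$\partial_B\phi_j=B(t_j),\qquad\partial_B^2\phi_j=(Bt_j)^TW_j(Bt_j), \tag{C.3}$$
for a matrix $W_j$ depending on $\Gamma$. The second formula holds because the derivative of the critical point in the direction $B$ is a linear function of $Bt_j$.

The matrices $t_jt_j^T$ are linearly independent. So $\mathcal H=\{\phi_1=\dots=\phi_n=0\}$ is a manifold near $\Sigma(x_0)$, with tangent spaces
$$L_\Gamma=\{B:B(t_j(\Gamma))=0\text{ for all }j\}.$$
When $\Gamma=\Sigma(x)$, the critical point is $(x,z_j(x))$ and the critical value is zero. Hence $\mathcal H$ contains the network near $x_0$ as a submanifold of codimension
$$d=K(K+1)/2-n-(K-1)\ge3.$$

**Step 2: an operator on this manifold.** Since $n\le K+1$ and the points are in general position, there is a smooth invertible matrix $g(\Gamma)$, close to $I$, that maps each $t_j(\Gamma)$ to a multiple of $z_j$. The map $A\mapsto g^TAg$ sends $L$ to $L_\Gamma$. It sends $\sigma$ to a null tensor $\sigma_\Gamma=\sum_ic_iB_i\otimes B_i$ with all $B_i\in L_\Gamma$.

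Define $\mathcal LF(\Gamma)=\sigma_\Gamma:\nabla^2F(\Gamma)$. This operator annihilates every $e^{-t^T\Gamma t/2}$.

Differentiating $\sum c_iB_i(t)^2\equiv0$ twice at $t_j$, where all the $B_i$ vanish, gives
$$\sum_ic_i(B_it_j)(B_it_j)^T=0.$$
By (C.3), $\partial_{B_i}\phi_j=0$ and $\mathcal L\phi_j=0$. Hence $\mathcal L(\phi_jF)=\phi_j\mathcal LF$ for all $F$, and $\mathcal L$ restricts to an operator on $\mathcal H$.

Take coordinates $(x,z)$ on $\mathcal H$ in which $(x,0)$ is $\Sigma(x)$. At $(x_0,0)$, the coefficient matrix of the second $z$-derivatives is the image of $\sigma_{\Sigma(x_0)}$ modulo the span of the $\partial_p\Sigma(x_0)$. By Lemma 2(ii) and continuity, it is positive definite for small $\epsilon$. The required $\epsilon$ depends only on the objects in Lemma 2 and the chosen basis.

**Step 3: the rival.** Apply Lemma 3 in a neighborhood where all matrices are positive definite and the density of $X$ is bounded below. For small $\eta>0$, the measure
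$$\mu'=\mu+\eta(\nu_1-\nu_0)$$
is nonnegative and differs from $\mu$. By (C.2), $\varphi_{\mu'}=\varphi_\mu$. Taking $t=0$ shows that $\mu'$ is a probability law.

If $P>K-1$, treat the remaining coordinates of $x$ as parameters. The charts and operators depend smoothly on them, so one $\delta$ in Lemma 3 works on a small parameter ball. Choose a smooth $F$ with $\int F\,d(\nu_1-\nu_0)>0$ at the center. By (C.2), this persists on a smaller ball. The average of $\nu_1-\nu_0$ over that ball is thus nonzero, and its negative part is bounded by a multiple of $\mu$. We conclude as before. ∎

### Proof of Proposition 2

After a linear change of $t$, we may assume $\partial_1\Sigma(x_0)=I$. The tensor
$$\sigma=\sum_{k,\ell}(t_kt_\ell)\otimes(t_kt_\ell)-|t|^2\otimes|t|^2$$
is null, and it is positive definite modulo $|t|^2$. Apply Lemma 3 to $\sigma:\nabla^2$ on the space of all symmetric matrices, along the curve obtained by varying $x_1$. Here $d=K(K+1)/2-1\ge3$. Step 3 above, with $x_2,\dots,x_P$ as parameters, completes the proof. ∎

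## Appendix D. Derivation of the estimation rate

The moment fitting, and the passage from moments to Wasserstein distance, follow Kong and Valiant (2017) and Wu and Yang (2020). We may assume that $N$ is large, since $W\le2$ on correlation matrices.

**The estimator.** Let $j=|a|\ge1$. Every $y_k$ is standard normal. Hypercontractivity and Hölder's inequality give
$$\|\mathrm{He}_j(y_k)\|_4\le3^{j/2}\sqrt{j!},\qquad\Big\|\prod_\ell y_\ell^{a_\ell}\Big\|_4\le(4j)^{j/2}.$$
The unbiased statistic in (2.4) thus has standard deviation at most $(12e)^{j/2}\le6^j$.

For a variable with standard deviation $s$, the median of $\lceil8\log(1/\delta)\rceil$ block means has error at most $Cs\sqrt{\log(1/\delta)/N}$ with probability at least $1-\delta$ (Lugosi and Mendelson, 2019). Apply this to all $(k,a)$ with $1\le|a|\le\log N$. There are at most $K^{1+\log N}$ of them, and $\log K\le\sqrt N$. With probability at least $1-1/N$, every error is at most $6^{|a|}N^{-1/5}$.

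Let $\hat\mu$ minimize, over all laws on correlation matrices, the largest discrepancy from these estimates, weighted by $6^{-|a|}$. On the event above, the corresponding moments of $\hat\mu$ and $\mu$ differ by at most $2\cdot6^{|a|}N^{-1/5}$.

**Small stars.** By Jackson's theorem, a 1-Lipschitz function on $[-1,1]^{m+1}$ that vanishes at $0$ is within $C/d$ of a polynomial of degree at most $d$. This polynomial is bounded on the cube, so its coefficients have absolute sum at most $C^d$. Take $d=\lfloor c\log N\rfloor$ with $c$ small. By Kantorovich duality, the laws under $\hat\mu$ and $\mu$ of any star with at most $m+1$ pairs are within Wasserstein-1 distance $\varepsilon=C/\log N$.

**Joining the stars.** Condition on the data and draw $\hat\Sigma\sim\hat\mu$. For each such star $F$, we can construct on the same probability space a variable $X_F$, distributed as $X$, with
$$E|\hat\Sigma_e-\Sigma_e(X_F)|\le\varepsilon\qquad(e\in F).$$

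For $j\le m$, let $X_j$ correspond to the star joining $j$ to the rest of the core. The pair $\{i,j\}$ belongs to two of these stars, so the lower slope bound gives
$$E|\alpha_{ij}^T(X_i-X_j)|\le2\kappa\varepsilon.$$
By the first inequality in (3.1), $E|X_j-X_1|\le C\varepsilon$. Hence, for all pairs within the core,
$$E|\hat\Sigma_{k\ell}-\Sigma_{k\ell}(X_1)|\le C\varepsilon. \tag{D.1}$$

Suppose that (D.1) holds for all pairs joining a gene $k$ to the core. Let $F$ consist of these pairs and one more pair $\{k,\ell\}$. The lower slope bound and the second inequality in (3.1) give $E|X_F-X_1|\le C\varepsilon$. So (D.1) holds for $\{k,\ell\}$, with a larger constant.

Apply this first to genes $k$ in the core and then to the other genes. These two rounds cover every pair, so $W(\hat\mu,\mu)\le C\varepsilon$ with $C$ independent of $K$. This proves the upper bound. For a rival of $\mu$, the same argument applies with $\varepsilon=0$ and proves identifiability.

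**Lower bound.** On the core, take generic index vectors of norm at most one and links $g(v)=\eta v$, with $\eta>0$ small. For $k>m$, let $y_k=(y_1+\xi_k)/\sqrt2$ with independent standard normal $\xi_k$. This network meets the conditions of $\mathcal C_K$ when $\kappa\ge\kappa_0(P,m)$, and the added genes carry no further information.

Let $X=\frac12(1+Z)e_1$, where $Z=\cos\theta$ and $\theta$ has one of the two densities $(1\pm\cos d\theta)/\pi$ on $[0,\pi]$. The two laws of $Z$ have equal moments of degree less than $d$. Their Wasserstein-1 distance is
$$\frac2{\pi d}\int_0^\pi|\sin d\theta|\sin\theta\,d\theta\ge\frac cd.$$
Since $\Sigma_{12}$ is a nonconstant affine function of $Z$, its two laws are also at distance at least $c/d$.

For small $\eta$, the normal density of the core extends holomorphically in $Z$ to a neighborhood of $|Z|\le2$, with an integrable bound. Its $j$th Taylor coefficient has $L^1$ norm at most $C2^{-j}$. The two distributions of the sample are therefore within total variation distance $CN2^{-d}$. Taking $d=\lceil2\log_2N\rceil$ and applying Le Cam's two-point bound completes the proof of Proposition 3. ∎
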